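# SOLVING BASIS PURSUIT BY RECURSIVE SPLITTING: AFTER ONE SHUFFLE, A FIXED-ORDER ADMM HAS THE COLUMN-NORM RATE UP TO A LOGARITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Basis Pursuit (BP) problem minimizes $\|u\|_1$ subject to $Cu=b$, where $C\in\mathbb R^{m\times n}$ has columns $c_1,\dots,c_n$. Wu, Wang and He observed that the Alternating Direction Method of Multipliers (ADMM) runs faster when the columns are split into two blocks than when auxiliary variables are introduced. We split the columns recursively and prove an unbounded speedup. The resulting ADMM-type method visits the columns in a fixed order and costs $O(mn)$ operations per iteration. It converges for every order and every penalty, for any coordinatewise separable convex objective with a saddle point $(u^*,\lambda^*)$. If the columns are shuffled once and the penalty is tuned, its expected ergodic error in objective and feasibility after $t$ iterations from zero is $O\big(\log n\,(\sum_i\|c_i\|^2|u_i^*|^2)^{1/2}\|\lambda^*\|/t\big)$, with no incoherence assumption. Column norms thus replace the spectral norm, as they do for methods that sample a new coordinate at every step. An accelerated version has the corresponding $O(\log^2n/t^2)$ rate for the penalized least squares model. For Gaussian matrices with $n\ge36m$ and $m\gtrsim s\log(en/s)$, a restarted version recovers $s$-sparse vectors in $O(\log(n/m)\log(1/\varepsilon))$ iterations with high probability. On the same instances, four existing ADMM-type solvers, started at zero with nonincreasing thresholds, need $\Omega(\sqrt{n/m})$ iterations to halve the error.

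**Keywords.** Basis pursuit; ADMM; cyclic coordinate method; single shuffle; iteration complexity.

**2020 Mathematics Subject Classification.** 90C25, 90C06, 65K05.

## 1. INTRODUCTION

Sparse solutions of an underdetermined linear system are commonly computed by Basis Pursuit [8]:
$$\min_{u\in\mathbb R^n}\{\|u\|_1\mid Cu=b\},\tag{BP}$$
where $C=(c_1,\dots,c_n)\in\mathbb R^{m\times n}$. The usual applications of ADMM to (BP) add a variable to the primal or the dual problem; see [24]. Wu, Wang and He [22] instead write $C=(A,B)$ and apply ADMM to the two blocks already present in the model. Their experiments favor this choice, and they conclude that inherent separability should be used before auxiliary variables are introduced. Their convergence rates, however, have the same order for all the formulations that they analyze. We ask whether separability can give a provable and unbounded speedup, at the same cost per iteration and without losing guaranteed convergence.

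With a tuned penalty, the linearized augmented Lagrangian method (ALM) has an error bound of order
$$\|C\|\,\|u^*\|\,\|\lambda^*\|/t\tag{1.1}$$
after $t$ iterations. Replacing $\|C\|$ by the larger of $\|A\|$ and $\|B\|$ gains at most a constant, since $\|C\|^2\le\|A\|^2+\|B\|^2$. From a splitting into single columns one would hope for
$$\|u^*\|_{\rm col}\,\|\lambda^*\|/t,\qquad\text{where }\ \|u\|_{\rm col}^2:=\sum_{i=1}^n\|c_i\|^2u_i^2.\tag{1.2}$$
For unit columns, (1.2) is smaller than (1.1) by the factor $\|C\|$, which lies between $\sqrt{n/m}$ and $\sqrt n$.

Bounds in terms of column norms are known for methods that sample a new coordinate at every step [5, 13, 17]. Methods that draw a new permutation for every sweep are studied in [20, 25]. For a fixed order, which is how ADMM operates, there are two obstacles.

First, the direct multi-block ADMM can diverge [7]. Convergent sequential variants exist, based on back substitution [16] or graph splitting [3, 4]. Second, cyclic methods can be slow even without constraints. Sun and Ye [21] showed that cyclic coordinate descent can be of order $n^2$ times slower than its randomized version. Their example is invariant under permutations, so shuffling it once does not improve the asymptotic rate. The general bounds for fixed-order coordinate methods that we know [2, 18, 19] involve a global Lipschitz constant or the norm of a triangular truncation. To our knowledge, no fixed-order method was known to attain (1.2), even up to logarithms, for arbitrary matrices.

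We obtain such a method by applying the two-block split of [22] again inside each block. Our results are as follows.

1. The method converges for every order and every penalty, on separable convex problems with a saddle point (Theorem 3.1).
2. After a single shuffle and with a tuned penalty, it attains (1.2) in expectation up to a factor $O(\log n)$. No incoherence is assumed. This is the main result (Theorem 3.2).
3. For the penalized least squares model, a version of it attains the rate of accelerated randomized coordinate descent up to a factor $O(\log^2n)$, again after a single shuffle (Theorem 3.3).
4. On (BP) it converges linearly for every order and penalty, provided that the columns active at the limit are linearly independent. The rate depends only on $\log n$ and on the condition number of those columns (Theorem 4.1).
5. On Gaussian compressed sensing instances, a restarted version needs $O(\log(n/m))$ iterations per digit. The two auxiliary-variable ADMMs, the linearized ALM and the two-block linearized ADMM need $\Omega(\sqrt{n/m})$ iterations to halve the error, when started at zero with nonincreasing thresholds (Theorems 2.1 and 4.2).

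We do not improve on the bounds for fully randomized methods. The new point is that a fixed order achieves them up to logarithms.

Several ingredients are borrowed. The reflection between sibling blocks is the extrapolation of Peaceman–Rachford and primal-dual methods [6]. The correction after each split follows the prediction-correction principle [15, 16]. The dyadic decomposition is the device behind the Rademacher–Menshov inequality and the binary counter of [12]. Restarting under a null space property is standard; see [9].

Section 2 reviews the existing solvers and bounds their speed. Section 3 presents the new method. Section 4 compares the methods on (BP), and Section 5 concludes. Most proofs are given in two appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_P^2=x^\top Px$ for $P\succeq0$. For an index set $I$, the symbols $C_I$ and $u_I$ denote the corresponding columns and entries. The identity matrix is $\mathrm{Id}$. The proximal map of $\varphi$ is $\operatorname{prox}_\varphi$, and $\operatorname{shrink}(\cdot,\alpha)=\operatorname{prox}_{\alpha\|\cdot\|_1}$. Throughout, $n\ge2$ and $C$ has no zero column.

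## 2. REVIEW ON ALM-BASED METHODS AND THEIR SPEED

We recall the four methods in [22] whose iterations require no inner $\ell_1$ minimization. We write them with scaled multipliers $\mu^k$ and shrinkage thresholds $\alpha_k>0$. Put $\omega_0=1$ and $\omega_k=\alpha_k/\alpha_{k-1}$ for $k\ge1$. A constant penalty corresponds to $\omega_k\equiv1$.

### 2.1. ADMM with auxiliary variables

P-ADMM is ADMM for $\min\{\|u\|_1\mid Cz=b,\ u=z\}$. D-ADMM is ADMM for $\max\{b^\top\lambda\mid z=C^\top\lambda,\ \|z\|_\infty\le1\}$, with its linear subproblem solved exactly. These are the schemes (2.6) and (2.10) of [22]. Both have the form
$$\begin{cases}U^{k+1}=\operatorname{prox}_{\alpha_k\varphi}(Z^k+\omega_k\mu^k),\\ Z^{k+1}=\Pi_{\mathcal A}(U^{k+1}-\omega_k\mu^k),\\ \mu^{k+1}=\omega_k\mu^k-U^{k+1}+Z^{k+1},\end{cases}\tag{2.1}$$
where $\Pi_{\mathcal A}$ is the projection onto an affine space $\mathcal A$. With penalties $\beta_k$, the identifications are as follows.

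* For P-ADMM, $U=(0,u)$, $Z=(b-Cz,z)$ and $\mathcal A=\{(b-Cz,z)\mid z\in\mathbb R^n\}$. The function $\varphi(y,u)$ equals $\|u\|_1$ if $y=0$ and $+\infty$ otherwise. Moreover, $\alpha_k=1/\beta_k$ and $\mu^{k+1}=\alpha_k\lambda^{k+1}$.
* For D-ADMM, $Z=u$, $\mathcal A=\{u\mid Cu=b\}$ and $\varphi=\|\cdot\|_1$. Moreover, $\alpha_k=\beta_k$ and $\mu^{k+1}=\alpha_kC^\top\lambda^{k+1}$.

### 2.2. The linearized methods

With $C=(A,B)$, $u=(x,y)$ and $\alpha_k=1/\beta_k$, the LR-ADMM of [22] reads
$$\begin{cases}x^{k+1}=\operatorname{shrink}\big(x^k-\gamma_1A^\top(Ax^k+By^k-b-\omega_k\mu^k),\ \gamma_1\alpha_k\big),\\ y^{k+1}=\operatorname{shrink}\big(y^k-\gamma_2B^\top(Ax^{k+1}+By^k-b-\omega_k\mu^k),\ \gamma_2\alpha_k\big),\\ \mu^{k+1}=\omega_k\mu^k-(Ax^{k+1}+By^{k+1}-b),\end{cases}\tag{2.2}$$
where $0<\gamma_1\|A\|^2\le1$ and $0<\gamma_2\|B\|^2\le4/3$. The linearized ALM (L-ALM) is the case in which $A=C$ and the second block is absent.

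None of these methods can move quickly away from the origin.

**Theorem 2.1.** *Let $C$ have full row rank. Start any of the four methods with zero primal and dual variables, and suppose that $\alpha_0\ge\alpha_1\ge\cdots$. Put $\sigma=\sigma_{\min}(C)$ for P-ADMM and D-ADMM, $\sigma=\|C\|$ for L-ALM, and $\sigma=\min\{\|A\|,\|B\|\}$ for LR-ADMM. Then*
$$\|u^k\|\le25\,k\,\|b\|/\sigma\qquad\text{for all }k.$$
*In particular, if $b\ne0$, then $\|u^k-u^*\|\le\frac12\|u^*\|$ requires $k\ge\sigma\|u^*\|/(50\|b\|)$.*

*Proof.* See Appendix B. □

## 3. RECURSIVELY SPLIT ADMM AND ITS ACCELERATED VERSION

We consider the more general model
$$\min\Big\{\theta(u):=\sum_{i=1}^n\theta_i(u_i)\ \Big|\ Cu=b\Big\},\tag{3.1}$$
where each $\theta_i$ is closed, proper and convex. We assume that there is a saddle point $(u^*,\lambda^*)$, that is, $Cu^*=b$ and $C^\top\lambda^*\in\partial\theta(u^*)$. This holds for every feasible instance of (BP).

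For $\rho>0$, we measure the error by
$$\mathcal E_\rho(u)=\theta(u)-\theta(u^*)+\rho\|Cu-b\|.$$
Since $\theta(u)-\theta(u^*)\ge-\|\lambda^*\|\|Cu-b\|$, any $\rho\ge2\|\lambda^*\|$ gives
$$|\theta(u)-\theta(u^*)|\le\mathcal E_\rho(u),\qquad\|Cu-b\|\le2\mathcal E_\rho(u)/\rho.$$

### 3.1. The algorithm

Fix an order of the columns and a depth $d\ge1$. We build a binary tree whose root, at level $0$, is the ordered list of all columns. A node $I$ at level $\ell<d$ has two children: its first $\lceil|I|/2\rceil$ elements and the remaining ones. Let $\mathcal T_\ell$ be the family of the $2^\ell$ nodes at level $\ell$. Each has at most $\lceil n/2^\ell\rceil$ elements. Empty nodes are allowed and are regarded as distinct.

For each nonempty leaf $I\in\mathcal T_d$, choose $L_I\ge\|C_I\|^2$ and write $\theta_I=\sum_{i\in I}\theta_i$. We speak of **full splitting** when $d=\lceil\log_2n\rceil$ and $L_{\{i\}}=\|c_i\|^2$.

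Every node other than the root stores a *target* $w_I\in\mathbb R^m$, which estimates $C_Iu_I^*$. Put $\tau_\ell=1+\ell/d$. At a node $I\in\mathcal T_\ell$, the following procedure replaces the exact solution of
$$\min_{u_I}\ \theta_I(u_I)-a^\top C_Iu_I+\tfrac{\beta\tau_\ell}2\|C_Iu_I\|^2.$$
At the root, with $a=\lambda^k+\beta b$, this is the subproblem of the ALM.

---

**Procedure** $\operatorname{Sweep}(I,a)$, for $I\in\mathcal T_\ell$, $a\in\mathbb R^m$ and a penalty $\beta>0$.

If $I$ is an empty leaf, return $0$. If $I$ is a nonempty leaf, set
$$u_I\leftarrow\operatorname{prox}_{\theta_I/(2\beta L_I)}\Big(u_I+\frac{C_I^\top(a-2\beta C_Iu_I)}{2\beta L_I}\Big)\tag{3.2}$$
and return $C_Iu_I$. Otherwise let $J$ and $K$ be the children of $I$, and proceed as follows.

1. Set $p=a-\beta\tau_\ell(w_J+w_K)$.
2. Set $v_J=\operatorname{Sweep}(J,\ p+\beta\tau_{\ell+1}w_J)$ and $r_J=v_J-w_J$.
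3. Set $v_K=\operatorname{Sweep}(K,\ p+\beta\tau_{\ell+1}w_K-2\beta\tau_\ell r_J)$ and $r_K=v_K-w_K$.
4. Set $g_J=r_J/d-\tau_\ell r_K$ and $g_K=\tau_\ell r_J+r_K/d$.
5. Update $w_J\leftarrow w_J+g_J/(4d)$ and $w_K\leftarrow w_K+g_K/(4d)$.
6. Return $v_J+v_K$.

---

**Algorithm 1** Recursively Split ADMM for (3.1).

1. Select $\beta>0$ and $u^0$. Set $\lambda^0=0$, and set $w_I=C_Iu_I^0+2^{-\ell}(b-Cu^0)$ for $I\in\mathcal T_\ell$, $1\le\ell\le d$.
2. For $k=0,1,2,\dots$, call $\operatorname{Sweep}(\text{root},\lambda^k+\beta b)$, let $u^{k+1}$ be the updated $u$, and set
$$\lambda^{k+1}=\lambda^k-\beta(Cu^{k+1}-b).$$

---

For (BP), step (3.2) is a shrinkage. If the values $C_Iu_I$ are kept, one iteration needs one product with $C_I$ and one with $C_I^\top$ at each leaf. It also needs $O(2^dm+n)$ further operations and storage. Full splitting therefore takes $O(mn)$ time per iteration and $O(mn)$ storage, and it requires no spectral norm. At depth $d=\lceil\log_2(n/m)\rceil$, the further work and storage are only $O(n)$.

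The factor $2$ in step 3 makes the coupling between siblings skew-symmetric. An arbitrarily small increase of the penalty from one level to the next then suffices for stability. As a result, the penalty at the leaves is only $2\beta$, however many columns there are.

### 3.2. Convergence and the column-norm rate

For $e\in\mathbb R^n$, define the imbalance $\Delta_\ell(e)$ at level $\ell$ by
$$\Delta_\ell(e)^2=\sum_{I\in\mathcal T_\ell}\|C_Ie_I-2^{-\ell}Ce\|^2=\sum_{I\in\mathcal T_\ell}\|C_Ie_I\|^2-2^{-\ell}\|Ce\|^2.\tag{3.3}$$
At a nonempty leaf let $P_I=L_I\,\mathrm{Id}-C_I^\top C_I\succeq0$. Under full splitting, $P_I=0$. Terms involving $P_I$ are omitted at empty leaves. Put
$$\Gamma(e)=2d\sum_{\ell=1}^d\Delta_\ell(e)^2+\sum_{I\in\mathcal T_d}\|e_I\|_{P_I}^2.$$

**Theorem 3.1.** *Suppose that (3.1) has a saddle point. For every order, depth, penalty $\beta>0$ and starting point, the sequence $(u^k,\lambda^k)$ generated by Algorithm 1 converges to a saddle point. For every solution $u^*$, every $\rho>0$ and every $t\ge1$, the average $\bar u^t=\frac1t\sum_{k=1}^tu^k$ satisfies*
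$$\mathcal E_\rho(\bar u^t)\le\frac1t\Big(\frac{\rho^2}{2\beta}+\beta\,\Gamma(u^*-u^0)\Big).\tag{3.4}$$

*Proof.* See Appendix A. □

The order enters (3.4) only through the imbalance of one vector, $u^*-u^0$. The iterates depend on the order, but this vector does not. That is why one shuffle is enough.

Call a random order *pairwise uniform* if the positions of any two distinct columns are uniformly distributed over the ordered pairs of distinct positions. A uniformly random permutation has this property. For prime $n$, so does a random invertible affine map modulo $n$, which is described by $O(\log n)$ bits.

**Theorem 3.2.** *Suppose that (3.1) has a saddle point. Fix $u^0$, a solution $u^*$, and numbers $\rho,R>0$, and put $e=u^*-u^0$. Run Algorithm 1 with full splitting and $\beta=\rho/(2dR)$, where $d=\lceil\log_2n\rceil$.*

(i). *If the order is drawn once from a pairwise uniform distribution and $R\ge\|e\|_{\rm col}$, then*
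$$\mathbb E\Big[\sup_{t\ge1}\ t\,\mathcal E_\rho(\bar u^t)\Big]\le2d\rho R.$$

(ii). *If $R\ge\|C_S\|\,\|e\|$, where $S$ is the support of $e$, then $\mathcal E_\rho(\bar u^t)\le2d\rho R/t$ for every order and every $t\ge1$.*

*Proof.* (i). Two distinct columns lie in the same node of $\mathcal T_\ell$ with probability
$$p_\ell=\sum_{I\in\mathcal T_\ell}\frac{|I|(|I|-1)}{n(n-1)}\le\frac{\lceil n/2^\ell\rceil-1}{n-1}\le2^{-\ell}.$$
Expanding the squares gives
$$\mathbb E\sum_{I\in\mathcal T_\ell}\|C_Ie_I\|^2=(1-p_\ell)\|e\|_{\rm col}^2+p_\ell\|Ce\|^2.$$
By (3.3), $\mathbb E\,\Delta_\ell(e)^2\le\|e\|_{\rm col}^2$, and hence $\mathbb E\,\Gamma(e)\le2d^2R^2$. The bracket in (3.4) does not depend on $t$, and its expectation is at most $d\rho R+d\rho R$.

(ii). We have $\|C_Ie_I\|\le\|C_S\|\|e_I\|$ at every node. Thus $\Delta_\ell(e)\le R$ and $\Gamma(e)\le2d^2R^2$, and (3.4) applies. □

For $u^0=0$, part (i) is (1.2) up to a factor $O(\log n)$. Part (ii) replaces $\|C\|$ in (1.1) by the norm of the columns used by the solution, up to the same factor, and it involves no randomness.

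**Remark 3.1.** The shuffle in (i) cannot be omitted. Let $\mathbf e_j$ be the unit vectors of $\mathbb R^m$. Put $h_j=\mathbf e_j-\mathbf e_{j+1}$ for $j<m$, $h_m=\mathbf e_m$ and $b=\mathbf e_1$. Let $C$ consist of $m^2$ copies of each $h_j$. Then (BP) has optimal value $m$ and the saddle point $u^*=m^{-2}(1,\dots,1)$, $\lambda^*=(m,m-1,\dots,1)$. With $u^0=0$, $\rho=2m^{3/2}$ and $R=\sqrt{2/m}$, part (i) gives $\mathbb E\,\mathcal E_\rho(\bar u^t)\le6dm/t$.

Now place the copies of $h_m$ first, then those of $h_{m-1}$, and so on. By induction, only copies of $h_1,\dots,h_t$ receive nonzero coefficients in the first $t$ iterations. For $t<m$, the entries of $C\bar u^t-b$ therefore sum to $-1$. It follows that $\mathcal E_\rho(\bar u^t)\ge-m+\rho/\sqrt m=m$ for every $\beta$.

### 3.3. An accelerated version for the penalized model

For $\nu>0$, consider
$$\min_u\ F(u):=\theta(u)+\frac1{2\nu}\|Cu-b\|^2,\tag{3.5}$$
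which includes the lasso. We use the weights of [1], namely $q_0=0$ and $q_k=\big(1+\sqrt{1+4q_{k-1}^2}\big)/2$.

Start with $\hat u^0=u^0$, $\lambda^0=0$ and $w_I=C_Iu_I^0$. For $k\ge1$, obtain $u^k$ by calling $\operatorname{Sweep}(\text{root},a^k)$ with penalty $\beta_k$, where
$$\begin{aligned}\beta_k&=1/(\nu q_k),&a^k&=(1-1/q_k)\lambda^{k-1}+\beta_kb,\\ \lambda^k&=a^k-\beta_kCu^k,&\hat u^k&=(1-1/q_k)\hat u^{k-1}+u^k/q_k.\end{aligned}\tag{3.6}$$

**Theorem 3.3.** *Fix a solution $u^*$ of (3.5) and $u^0\in\operatorname{dom}\theta$. Use full splitting, with an order drawn once from a pairwise uniform distribution. Then the scheme (3.6) satisfies, for all $t\ge1$,*
$$\mathbb E\,F(\hat u^t)-F(u^*)\le\frac{8d^2\nu^{-1}\|u^*-u^0\|_{\rm col}^2+16d\,\big(F(u^0)-F(u^*)\big)}{(t+1)^2}.$$

*Proof.* See Appendix A. □

This scheme has no parameter to tune. Up to constants and the factors of $d$, its bound is that of accelerated randomized coordinate descent after $t$ epochs [13].

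## 4. COMPARISONS ON BASIS PURSUIT

In this section $\theta=\|\cdot\|_1$, and no shuffle is used.

### 4.1. The asymptotic linear rate

**Theorem 4.1.** *Apply Algorithm 1 with full splitting to a feasible instance of (BP) with $b\ne0$, using any order, penalty and starting point. Let $(u^*,\lambda^*)$ be its limit, and put $S=\{i:|c_i^\top\lambda^*|=1\}$. If $C_S$ has full column rank and $\kappa=\|C_S\|/\sigma_{\min}(C_S)$, then*
$$\limsup_{k\to\infty}\|u^k-u^*\|^{1/k}\le\Big(1+\frac1{12d^2\kappa^2}\Big)^{-1/2}.$$

*Proof.* See Appendix A. □

Under strict complementarity, $S$ is the support of $u^*$. In that case the local rate of D-ADMM is the cosine of the smallest angle between $\ker C$ and the coordinate subspace of $S$ [11]. If $CC^\top$ is a multiple of the identity and the columns have equal norms, this cosine is at least $\sqrt{1-m/n}$, even when $\kappa=1$. In Theorem 4.1, the inactive columns matter only through $d=\lceil\log_2n\rceil$.

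### 4.2. A global separation for Gaussian matrices

Let $u^*$ be $s$-sparse and $b=Cu^*\neq0$. Put $\|y\|_{(s)}=\|y\|+\|y\|_1/\sqrt s$. Suppose that there are constants $\Lambda,M_1,M_2>0$ such that
$$\|Cy\|\le\Lambda\|y\|_{(s)}\ \text{ for all }y,\qquad L_I\le\Lambda^2\ \text{ at all nonempty leaves},\tag{4.1}$$
$$\|u-u^*\|_{(s)}\le\frac{M_1}{\sqrt s}\big(\|u\|_1-\|u^*\|_1\big)+M_2\|Cu-b\|\ \text{ for all }u.\tag{4.2}$$
Condition (4.2) implies that $u^*$ is the unique solution of (BP).

The *restarted method* begins at $0$ and uses
$$\rho=\sqrt s\,M_2/M_1,\qquad R_j=2^{-j}M_2\|b\|,\qquad t=\lceil5d\Lambda M_2\rceil.$$
Stage $j=0,1,\dots$ initializes Algorithm 1 at the current point, runs $t$ iterations with $\beta=\rho/(2d\Lambda R_j)$, and outputs $\bar u^t$.

**Proposition 4.1.** *Under (4.1) and (4.2), the point $u$ obtained after $j$ stages satisfies $\|u-u^*\|_{(s)}\le R_j$.*

*Proof.* The case $j=0$ follows from (4.2) at $u=0$. Suppose that the current error $e$ satisfies $\|e\|_{(s)}\le R_j$. By (4.1) and Minkowski's inequality,
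$$\Delta_\ell(e)\le\Lambda\Big(\sum_{I\in\mathcal T_\ell}\big(\|e_I\|+\|e_I\|_1/\sqrt s\big)^2\Big)^{1/2}\le\Lambda R_j.$$
Hence $\Gamma(e)\le3d^2\Lambda^2R_j^2$, and (3.4) gives $\mathcal E_\rho(\bar u^t)\le5d\Lambda\rho R_j/(2t)$. The right side of (4.2) equals $M_1\mathcal E_\rho(u)/\sqrt s$. Therefore
$$\|\bar u^t-u^*\|_{(s)}\le5d\Lambda M_2R_j/(2t)\le R_j/2.\qquad\square$$

**Theorem 4.2.** *There are absolute constants $K_0,K_1,K_2,M_1,M_2>0$ with the following property. Let $1\le s\le m$, $n\ge36m$ and $m\ge K_0s\log(en/s)$, and let $C$ have independent $N(0,1/m)$ entries. With probability at least $1-5e^{-K_1m}$, the following hold for every nonzero $s$-sparse $u^*$, with $b=Cu^*$.*

(i). *Start P-ADMM, D-ADMM, L-ALM, or LR-ADMM on the two halves of $C$, at zero with any nonincreasing thresholds. Then $\|u^k-u^*\|>\frac12\|u^*\|$ for all $k\le\frac1{200}\sqrt{n/m}$.*

(ii). *Take the natural order, $d=\lceil\log_2(n/m)\rceil$, $L_I=9$ and $\Lambda=3$. For every $\varepsilon\in(0,1)$, the restarted method finds $u$ with $\|u-u^*\|\le\varepsilon\|u^*\|$ within $K_2\log(n/m)\log(2/\varepsilon)$ iterations. Each iteration costs the equivalent of one product with $C$ and one with $C^\top$, plus $O(n)$ operations and storage.*

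*Proof.* We use three published facts.

* For a sufficiently large $K_0$ and an absolute $c>0$, with probability at least $1-2e^{-cm}$, all $2s$-sparse $y$ satisfy $\frac12\|y\|^2\le\|Cy\|^2\le\frac32\|y\|^2$ [14, Theorem 9.2].
* On this event there are absolute constants $D_1,D_2>0$ such that, for all $s$-sparse $u^*$, all $u$ and $p\in\{1,2\}$,
$$\|u-u^*\|_p\le D_1s^{1/p-1}(\|u\|_1-\|u^*\|_1)+D_2s^{1/p-1/2}\|C(u-u^*)\|;$$
see [14, Theorems 6.13 and 4.25].
* A standard Gaussian $N\times N'$ matrix with $N\ge N'$ has $\sigma_{\max}\le\sqrt N+\sqrt{N'}+\delta$ and $\sigma_{\min}\ge\sqrt N-\sqrt{N'}-\delta$. Each inequality fails with probability at most $e^{-\delta^2/2}$ [10, Theorem II.13].

Apply the third fact with $\delta=\sqrt m$. Outside an event of probability $2e^{-m/2}$, both halves of $C$ have smallest singular value at least
$$\sqrt{\lfloor n/2\rfloor/m}-2\ge\tfrac13\sqrt{n/m}.$$
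The same lower bound then holds for every $\sigma$ in Theorem 2.1. Since $\|b\|\le\sqrt{3/2}\,\|u^*\|$, part (i) follows.

Each leaf has at most $m$ columns, and there are at most $n\le e^{m/K_0}$ leaves. For $K_0\ge4$, all leaves therefore satisfy $\|C_I\|\le3$ outside an event of probability $e^{-m/4}$.

Next, sort the entries of any $y$ by decreasing magnitude and divide them into groups of $s$. The Euclidean norm of each group after the first is at most $s^{-1/2}$ times the $\ell_1$ norm of its predecessor. Thus $\|Cy\|\le\sqrt{3/2}\,\|y\|_{(s)}$, which gives (4.1). The second fact gives (4.2) with $M_1=2D_1$ and $M_2=2D_2$. Part (ii) now follows from Proposition 4.1 and $R_0\le M_2\sqrt{3/2}\,\|u^*\|$. □

Methods designed for restricted isometries, such as [23], also converge quickly on these instances. Theorem 4.2 compares ADMM-type methods at the same cost per iteration, which is the comparison raised in [22].

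## 5. CONCLUSION

Repeating the natural two-block split of (BP) gives a method that converges for every column order. After one shuffle and with a tuned penalty, it attains the column-norm rate up to a logarithmic factor. On Gaussian instances, its restarted version improves on the auxiliary-variable formulations by a factor that is unbounded in $n/m$. This supports the main recommendation of [22]. It also shows that their linearized two-block method remains subject to the same $\sqrt{n/m}$ barrier as the auxiliary-variable methods.

The gain is asymptotic. We have not optimized the constants or run experiments, and we claim no gain at the small ratios $n/m$ tested in [22]. We do not know whether the logarithmic factors are necessary for methods that shuffle only once.

## APPENDIX A. CONVERGENCE OF ALGORITHM 1

Consider one call $\operatorname{Sweep}(\text{root},a)$, with arbitrary $a$, arbitrary $\beta>0$ and an arbitrary state $(u,(w_I))$. A superscript $+$ denotes the state after the call. For $I\in\mathcal T_\ell$, let $a_I$ be the input of the call at $I$. Its output is $v_I=C_Iu_I^+$. Define the local multiplier
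$$\lambda_I=a_I-\beta\tau_\ell v_I.$$
At the root this is $\lambda^+:=a-\beta Cu^+$. The symbol $\sum'$ denotes a sum over all nodes other than the root.

**Lemma A.1.** *Let $J$ and $K$ be the children of $I$, and let $H$ range over $\{J,K\}$. Then*
$$\lambda_I-\lambda_H=\beta g_H,\tag{A.1}$$
$$\sum_H\langle g_H,r_H\rangle=\frac1d\sum_H\|r_H\|^2,\qquad\sum_H\|g_H\|^2\le4\sum_H\|r_H\|^2,\tag{A.2}$$
$$\sum_H\|w_H^+-v_H\|^2\le\sum_H\|r_H\|^2.\tag{A.3}$$

*Proof.* Let $I\in\mathcal T_\ell$. Steps 1–3 give
$$\lambda_I=p-\beta\tau_\ell(r_J+r_K),\qquad\lambda_J=p-\beta\tau_{\ell+1}r_J,\qquad\lambda_K=p-2\beta\tau_\ell r_J-\beta\tau_{\ell+1}r_K.$$
Since $\tau_{\ell+1}-\tau_\ell=1/d$, subtraction yields (A.1).

The mixed terms cancel in both sums in (A.2). The first identity follows at once. The second sum equals $(\tau_\ell^2+d^{-2})\sum_H\|r_H\|^2$, and $\tau_\ell^2+d^{-2}\le\tau_{\ell+1}^2\le4$.

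Finally, $w_H^+-v_H=-r_H+g_H/(4d)$. By (A.2), the left side of (A.3) is at most $\big(1-\frac1{2d^2}+\frac1{4d^2}\big)\sum_H\|r_H\|^2$. □

For $y\in\operatorname{dom}\theta$, define
$$W(y)=2d\,{\sum}'\|w_I-C_Iy_I\|^2+\sum_{I\in\mathcal T_d}\|u_I-y_I\|_{P_I}^2,$$
and define $W^+(y)$ in the same way from the new state. This potential does not depend on $\beta$. The next lemma shows that a sweep satisfies the optimality inequality of the ALM subproblem, up to a telescoping term.

**Lemma A.2.** *For every $y\in\operatorname{dom}\theta$,*
$$\theta(u^+)-\theta(y)-\langle\lambda^+,C(u^+-y)\rangle\le\beta\big(W(y)-W^+(y)-Q\big),\tag{A.4}$$
*where $Q=\frac1{2d}\sum'\|r_I\|^2+\sum_{I\in\mathcal T_d}\|u_I^+-u_I\|_{P_I}^2$.*

*Proof.* Put $T_I=\langle\lambda_I,v_I-C_Iy_I\rangle$. Since $\tau_d=2$, the optimality condition of (3.2) is
$$C_I^\top\lambda_I-2\beta P_I(u_I^+-u_I)\in\partial\theta_I(u_I^+).\tag{A.5}$$
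Hence, at every leaf,
$$\theta_I(u_I^+)-\theta_I(y_I)\le T_I+\beta\big(\|u_I-y_I\|_{P_I}^2-\|u_I^+-y_I\|_{P_I}^2-\|u_I^+-u_I\|_{P_I}^2\big).\tag{A.6}$$
At an empty leaf both sides vanish.

Now let $I$ have children $J$ and $K$. We have $v_I-C_Iy_I=\sum_H(v_H-C_Hy_H)$ and $v_H=r_H+w_H$. Thus (A.1) gives
$$\frac{T_J+T_K-T_I}\beta=-\sum_H\langle g_H,r_H\rangle-\sum_H\langle g_H,w_H-C_Hy_H\rangle.$$
By step 5,
$$-\langle g_H,w_H-C_Hy_H\rangle=2d\|w_H-C_Hy_H\|^2-2d\|w_H^+-C_Hy_H\|^2+\frac{\|g_H\|^2}{8d}.$$
Using (A.2), we obtain
$$\frac{T_J+T_K-T_I}\beta\le\sum_H\Big(2d\|w_H-C_Hy_H\|^2-2d\|w_H^+-C_Hy_H\|^2-\frac{\|r_H\|^2}{2d}\Big).\tag{A.7}$$
The sum of $T_J+T_K-T_I$ over all internal nodes equals $\sum_{I\in\mathcal T_d}T_I-T_{\rm root}$. Adding (A.6) over the leaves and $\beta$ times (A.7) over the internal nodes proves (A.4). □

*Proof of Theorem 3.1.* Let $W_k$ be the potential after $k$ iterations. For a feasible $y\in\operatorname{dom}\theta$ and any $\lambda$, put
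$$V_k(y,\lambda)=W_k(y)+\frac{\|\lambda^k-\lambda\|^2}{2\beta^2},\qquad D_k=Q_k+\tfrac12\|Cu^{k+1}-b\|^2,$$
where $Q_k$ belongs to the sweep that produces $u^{k+1}$. In that sweep, $\lambda^+=\lambda^{k+1}$. The multiplier update gives
$$\langle\lambda^{k+1}-\lambda,Cu^{k+1}-b\rangle=\frac{\|\lambda^k-\lambda\|^2-\|\lambda^{k+1}-\lambda\|^2}{2\beta}-\frac\beta2\|Cu^{k+1}-b\|^2.$$
Adding this identity to (A.4), we find
$$\theta(u^{k+1})-\theta(y)-\langle\lambda,Cu^{k+1}-b\rangle\le\beta\big(V_k(y,\lambda)-V_{k+1}(y,\lambda)-D_k\big).\tag{A.8}$$

Take $y=u^*$ and $e=u^*-u^0$. The initial targets satisfy $w_I-C_Iu_I^*=2^{-\ell}Ce-C_Ie_I$, so $W_0(u^*)=\Gamma(e)$. Sum (A.8) over $0\le k<t$, apply Jensen's inequality, and maximize over $\|\lambda\|\le\rho$. This proves (3.4).

If $(y,\lambda)$ is a saddle point, the left side of (A.8) is nonnegative. Hence
$$V_{k+1}(y,\lambda)\le V_k(y,\lambda)-D_k.\tag{A.9}$$
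So $V_k$ is bounded and $D_k\to0$. By Lemma A.1, $w_I^k-C_Iu_I^k\to0$, and each local multiplier differs from $\lambda^{k+1}$ by a vector that tends to zero. The identity
$$L_I\|z\|^2=\|z\|_{P_I}^2+\|C_Iz\|^2\tag{A.10}$$
at the leaves now shows that $(u^k,\lambda^k)$ is bounded.

Let $(u^\infty,\lambda^\infty)$ be a cluster point. It is feasible because $D_k\to0$. Passing to the limit in (A.5) gives $C^\top\lambda^\infty\in\partial\theta(u^\infty)$, so it is a saddle point. The sequence $V_k(u^\infty,\lambda^\infty)$ tends to zero along a subsequence, and by (A.9) it tends to zero along the whole sequence. Thus $\lambda^k\to\lambda^\infty$, and (A.10) gives $u^k\to u^\infty$. □

*Proof of Theorem 3.3.* We have $q_1=1$, $q_k^2=q_{k-1}^2+q_k$ and $q_k\ge(k+1)/2$ for $k\ge1$. By (3.6) and induction,
$$q_k^2\hat u^k=q_{k-1}^2\hat u^{k-1}+q_ku^k,\qquad\lambda^k=(b-C\hat u^k)/\nu\qquad(k\ge1).$$
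Thus $G(u)=\|Cu-b\|^2/(2\nu)$ has gradient $-C^\top\lambda^k$ at $\hat u^k$. Apply the gradient inequality at $\hat u^k$ to the points $\hat u^{k-1}$ and $u^*$, with weights $q_{k-1}^2$ and $q_k$. This gives
$$q_k^2G(\hat u^k)\le q_{k-1}^2G(\hat u^{k-1})+q_kG(u^*)-q_k\langle\lambda^k,C(u^k-u^*)\rangle.$$
By convexity, $q_k^2\theta(\hat u^k)\le q_{k-1}^2\theta(\hat u^{k-1})+q_k\theta(u^k)$. Add these inequalities and use (A.4) with $q_k\beta_k=1/\nu$:
$$q_k^2\big(F(\hat u^k)-F(u^*)\big)-q_{k-1}^2\big(F(\hat u^{k-1})-F(u^*)\big)\le\frac{W_{k-1}(u^*)-W_k(u^*)}\nu.$$
Summation yields
$$F(\hat u^t)-F(u^*)\le\frac{4W_0(u^*)}{\nu(t+1)^2}.$$

Put $e=u^*-u^0$. By (3.3) and the proof of Theorem 3.2,
$$\mathbb E\,W_0(u^*)=2d\sum_{\ell=1}^d\big(\mathbb E\,\Delta_\ell(e)^2+2^{-\ell}\|Ce\|^2\big)\le2d^2\|e\|_{\rm col}^2+2d\|Ce\|^2.$$
Finally, $-\nabla G(u^*)\in\partial\theta(u^*)$ implies $\|Ce\|^2\le2\nu\big(F(u^0)-F(u^*)\big)$. The three estimates together prove the theorem. □

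*Proof of Theorem 4.1.* Let $\Phi_k$ be the minimum of $V_k(u^*,\lambda)$ over all $\lambda$ with $C^\top\lambda\in\partial\|u^*\|_1$. By (A.9), $\Phi_{k+1}\le\Phi_k-D_k$. We show that $\Phi_{k+1}\le12d^2\kappa^2D_k$ for all large $k$.

In the sweep that produces $u^{k+1}$, put $z_i=c_i^\top\lambda_{\{i\}}$ and $\Sigma=\sum'\|r_I\|^2$. By (A.5), $z\in\partial\|u^{k+1}\|_1$. By the proof of Theorem 3.1, $z\to C^\top\lambda^*$. For large $k$, the vector $u^{k+1}$ is therefore supported in $S$, as is $u^*$. Since $u^{k+1}\to u^*$, we also have $z\in\partial\|u^*\|_1$ for large $k$. Define
$$\lambda=\lambda^{k+1}+C_S(C_S^\top C_S)^{-1}(z_S-C_S^\top\lambda^{k+1}).$$
Then $C_S^\top\lambda=z_S$ and $\lambda\to\lambda^*$. Hence $C^\top\lambda\in\partial\|u^*\|_1$ for large $k$.

By (A.1), $z_i-c_i^\top\lambda^{k+1}=-\beta\sum'_{I\ni i}c_i^\top g_I$. Grouping the nodes by level and using (A.2), we get
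$$\|z_S-C_S^\top\lambda^{k+1}\|\le\beta\|C_S\|\sum_{\ell=1}^d\Big(\sum_{I\in\mathcal T_\ell}\|g_I\|^2\Big)^{1/2}\le2\beta\|C_S\|\sqrt{d\,\Sigma}.$$
Therefore $\|\lambda^{k+1}-\lambda\|^2/(2\beta^2)\le2d\kappa^2\Sigma$.

Next, $\sigma_{\min}(C_S)\|u^{k+1}-u^*\|\le\|Cu^{k+1}-b\|$. Together with (A.3), this gives
$$W_{k+1}(u^*)\le4d\,\Sigma+4d\,{\sum}'\|C_I(u_I^{k+1}-u_I^*)\|^2\le4d\,\Sigma+4d^2\kappa^2\|Cu^{k+1}-b\|^2.$$
Since $\kappa\ge1$ and $D_k=\Sigma/(2d)+\frac12\|Cu^{k+1}-b\|^2$, we conclude that $\Phi_{k+1}\le12d^2\kappa^2D_k$. Thus
$$\Phi_{k+1}\le\Big(1+\frac1{12d^2\kappa^2}\Big)^{-1}\Phi_k$$
for large $k$. The theorem follows from $\sigma_{\min}(C_S)^2\|u^{k+1}-u^*\|^2\le2D_k\le2\Phi_k$. □

## APPENDIX B. PROOF OF THEOREM 2.1

By assumption, $0<\omega_k\le1$.

*The scheme (2.1).* Let $P$ be the orthogonal projector onto the direction space of $\mathcal A$. Put $Z_*=\Pi_{\mathcal A}(0)$ and $\delta=\|Z_*\|$. The least-norm solution of $Cu=b$ shows that $\delta\le\|b\|/\sigma_{\min}(C)$ for both methods.

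The zero start gives $U^1=0$ and $Z^1=\mu^1=Z_*$. For $k\ge1$ we have $P\mu^k=0$ and $Z^k=PU^k+Z_*$. Put
$$Y^k=Z^k+\omega_k\mu^k,\qquad N_k=\|PZ^k+\mu^k\|.$$
By orthogonality, $\|Y^k\|\le N_k+\delta$. Moreover,
$$PZ^{k+1}+\mu^{k+1}=PU^{k+1}+(\mathrm{Id}-P)(Y^k-U^{k+1}).$$
Since $0$ minimizes $\varphi$, we have $\langle U^{k+1},Y^k-U^{k+1}\rangle\ge0$. Hence
$$N_{k+1}^2\le\|U^{k+1}\|^2+\|Y^k-U^{k+1}\|^2\le\|Y^k\|^2\le(N_k+\delta)^2.$$
As $N_1=\delta$, it follows that $N_k\le k\delta$, $\|U^k\|\le k\delta$ and $\|Z^k\|\le2k\delta$. This proves the claim for P-ADMM and D-ADMM.

*The scheme (2.2).* We adapt the two-step estimate of [15]. Put
$$P_1=\gamma_1^{-1}\mathrm{Id}-A^\top A\succeq0,\qquad P_2=\gamma_2^{-1}\mathrm{Id}-\tfrac34B^\top B\succeq0.$$
Write $\eta^{k+1}=y^{k+1}-y^k$, $\eta^0=0$ and $r=Ax^{k+1}+By^{k+1}-b$. The optimality conditions are
$$A^\top(\mu^{k+1}+B\eta^{k+1})-P_1(x^{k+1}-x^k)\in\alpha_k\partial\|x^{k+1}\|_1,$$
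$$\zeta^{k+1}:=B^\top\mu^{k+1}-(P_2-\tfrac14B^\top B)\eta^{k+1}\in\alpha_k\partial\|y^{k+1}\|_1.$$
Their inner products with $x^{k+1}$ and $y^{k+1}$, respectively, are nonnegative. Add these inner products and put $N_k^2=\|\mu^k\|^2+\|x^k\|_{P_1}^2+\|y^k\|^2/\gamma_2$. We obtain
$$N_{k+1}^2\le N_k^2-\|r\|^2-\frac{\|\eta^{k+1}\|^2}{\gamma_2}+2\langle r,B\eta^{k+1}\rangle+2\langle b,\mu^{k+1}+B\eta^{k+1}\rangle.\tag{B.1}$$

With $\zeta^0=0$, we have $\omega_k\zeta^k\in\alpha_k\partial\|y^k\|_1$ for all $k\ge0$. Monotonicity gives $\langle\zeta^{k+1}-\omega_k\zeta^k,\eta^{k+1}\rangle\ge0$. By Young's inequality,
$$\langle r,B\eta^{k+1}\rangle\le\psi_k-\psi_{k+1}+\tfrac12\|B\eta^{k+1}\|^2,\qquad\psi_k:=\tfrac12\|\eta^k\|_{P_2}^2+\tfrac18\|B\eta^k\|^2.$$
Also $\langle r,B\eta^{k+1}\rangle\le\|r\|^2+\frac14\|B\eta^{k+1}\|^2$. Insert the sum of these two bounds into (B.1), use $P_2\succeq0$, and put $E_k=(N_k^2+\psi_k)^{1/2}$. Then
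$$E_{k+1}^2\le E_k^2+2\|b\|\big(\|\mu^{k+1}\|+\|B\eta^{k+1}\|\big)\le E_k^2+6\|b\|E_{k+1}.$$
Thus $E_{k+1}\le E_k+6\|b\|$, and $E_0=0$.

Fix $k\ge1$ and put $M=6k\|b\|$, so that $E_{k-1},E_k\le M$. The multiplier update gives
$$\|Ax^k\|\le\|\mu^k\|+\|\mu^{k-1}\|+\|b\|+\|By^k\|\le\big(2+\tfrac16+\tfrac2{\sqrt3}\big)M\le\tfrac{10}3M.$$
Consequently,
$$\tfrac34\sigma^2\|u^k\|^2\le\frac{\|x^k\|^2}{\gamma_1}+\frac{\|y^k\|^2}{\gamma_2}\le N_k^2+\|Ax^k\|^2\le\tfrac{109}9M^2,$$
which implies $\sigma\|u^k\|\le25k\|b\|$. For L-ALM, the same proof applies with all terms involving the second block removed. □
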